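# The Last Buffer Slot: Fitting Deadlock-Free Product Automata to Scenarios under a Channel Bound Is NEXPTIME-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finitely many positive and negative message sequence charts are given, together with a channel bound $B$. Is there a deadlock-free product message-passing automaton that accepts the former, rejects the latter, and never holds more than $B$ messages in a channel? With the processes as part of the input, we show that this question is NEXPTIME-hard for every fixed $B\ge1$, already for one negative scenario and two message names. If the automaton may use additional message names, the question is NEXPTIME-complete. In that setting the least feasible bound, if one exists, is always one of two consecutive numbers. The larger admits automata with linearly many local states, whereas the smaller can require superpolynomially many.

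## 1 Introduction

Early requirements for a distributed system often consist of a few message sequence charts (MSCs), some desired and some forbidden. They describe only part of the system, so a design model will usually have further behaviors. Before such a model is synthesized, one would like to know whether the requirements can be met at all.

Bollig, Katoen, Kern, and Leucker [6, 7] synthesize message-passing automata (MPA) from positive and negative scenarios by extending Angluin's learning algorithm [4]. One of their learnable classes consists of the universally bounded *safe product* MPA. These have finite buffers, attach no control data to messages, accept locally, and cannot deadlock. Their learning theorem presupposes a target in the class. They also aim at diagnosing inconsistent scenario sets, and their tool asks for a channel bound before it reads the scenarios. This raises the question of how hard it is to tell whether given scenarios fit any safe product MPA with a given bound.

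This paper shows that the question is intractable. It is NEXPTIME-hard for every fixed bound, with a single negative scenario and two message names, whether or not the design may introduce further names (Theorem 1). Consistent scenario sets of size polynomial in $\ell$ can force $2^\ell$ local states (Theorem 2). When further names are allowed, we prove a matching upper bound, and NP-completeness for a fixed bound and 21 processes (Theorem 3). All our hard instances have small solutions once each channel is given one more slot (Proposition 1).

The closest work is that of Alur, Etessami, and Yannakakis [1], who ask whether a finite set of MSCs is *exactly* the language of a product MPA. This is coNP-complete, and it is decidable in polynomial time if the MPA must be safe. For bounded high-level MSCs, the two problems are undecidable and EXPSPACE-complete, respectively [2, 11]. Alur *et al.* [3] complete automata obtained from scenarios by adding transitions on a fixed state set, which is PSPACE-complete. Brodsky *et al.* [8] study buffer allocation for a given program. Gold's hardness result for fitting automata to examples [9] depends on a limit on the number of states. In our problem, the data are finite and explicit, and the number of states is unrestricted. Even decidability needs an argument, as distributed synthesis is undecidable in general [14].

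We borrow several ideas. Locally checked constraints underlie the coNP-hardness result of [1]. Obtaining NEXPTIME-hardness from players with private inputs goes back to Peterson and Reif [13]. Our size bound adapts the cut-and-paste argument for branching programs that recognize codes, cf. [10]. Piggybacking acknowledgments to keep channels bounded is familiar from [12].

Sections 2 and 3 introduce the models and the problem. Sections 4 and 5 prove the lower and the upper bound. Section 6 draws consequences for learning.

## 2 Message Sequence Charts and Message-Passing Automata

Let $Proc$ be a set of $k\ge2$ processes and $Msg$ a nonempty finite set of message names. As in [6], every ordered pair of distinct processes is a reliable FIFO channel. Process $p$ sends $a$ to $q$ by the action $!(p,q,a)$, and $q$ receives it by $?(q,p,a)$. A *history* of $p$ is a finite word of actions of $p$.

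**Definition 1 (MSC).** A *partial MSC* is a tuple $M=(M{\restriction}p)_{p\in Proc}$ of histories such that

- on each channel, the sequence of received names is a prefix of the sequence of sent names, and
- the orders of the histories, together with the pairs ($j$-th send, $j$-th receive) of each channel, generate a strict partial order, called *precedence*.

It is an *MSC* if every message is received. Prefixes of partial MSCs are taken componentwise.

**Definition 2 (Boundedness).** A partial MSC is *$\forall B$-bounded* if, for every channel and every $j\ge1$,

$$\text{the $(j+B)$-th send, if it exists, is preceded by the $j$-th receive.}\tag{$*$}$$

Equivalently, no schedule of its events puts more than $B$ messages in a channel.

**Definition 3 (Design).** A *design* over a possibly infinite set of names $Msg'\supseteq Msg$ assigns to each process $p$ a nonempty prefix-closed set $T_p$ of histories and a set $F_p\subseteq T_p$ of *final* histories. A *run* is a partial MSC whose histories lie in the sets $T_p$. An MSC is *accepted* if its histories lie in the sets $F_p$. The design is *safe* if every run is a prefix of an accepted MSC. It is *$\forall B$-bounded* if all accepted MSCs are.

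All runs of a safe $\forall B$-bounded design satisfy $(*)$.

A *product MPA* has, for each process, a finite and possibly nondeterministic automaton over the actions of that process. A configuration is final if all local states are final and all channels are empty. The MPA is *safe*, or deadlock-free, if a final configuration is reachable from every reachable configuration. A safe product MPA yields a safe design with the same language: $T_p$ consists of the labels of paths from the initial state, and $F_p$ of the labels of accepting paths. Conversely, a safe design with finite sets $T_p$ is a safe product MPA whose states are histories.

## 3 The Consistency Problem

**Definition 4 (Sample, solution).** A *sample* is a pair $(P,N)$ of finite sets of MSCs over $Proc$ and $Msg$, with $P\neq\emptyset$. Its size $n$ is the total number of processes, names, MSCs, and events. A *$B$-solution* is a safe $\forall B$-bounded design that accepts all of $P$ and none of $N$.

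Given a sample and $B\ge1$, the problem CONS asks whether some safe product MPA is a $B$-solution. The problem CONS$_{\mathrm{fix}}$ asks for such an MPA that uses only the names in $Msg$.

We write $P{\restriction}p=\{M{\restriction}p\mid M\in P\}$, and $H_p$ for the set of prefixes of the words in $(P\cup N){\restriction}p$. A sample is *contradictory* if some $M\in N$ has $M{\restriction}p\in P{\restriction}p$ for all $p$. This is the inference rule of [1], and it can be checked in polynomial time.

Let $B_0$ be the least bound satisfied by all partial MSCs whose histories are prefixes of words in the sets $P{\restriction}p$. Then $B_0\le n$. There is no $B$-solution if the sample is contradictory or $B<B_0$.

**Proposition 1.** *Let the sample be non-contradictory.*

1. *Some safe product MPA with one additional name and at most $n+2$ states per process is a $(B_0+1)$-solution.*
2. *Some safe product MPA without additional names is a $(2n+1)$-solution.*

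*Proof:* Give $p$ the states $H_p\cup\{\bot\}$, of which $P{\restriction}p\cup\{\bot\}$ are final. A send $\sigma$ leads from $h$ to $h\sigma$ if $h\sigma$ is a prefix of a word in $P{\restriction}p$. Every receive $\sigma$ is possible in every state. It leads from $h$ to $h\sigma$ if $h\sigma\in H_p$, and to $\bot$ in all other cases. Finally, from any $h\in H_p$, the process may send a new name $\#$ to a fixed partner and enter $\bot$.

This MPA accepts $P$ and rejects $N$. It is safe, since all processes can enter $\bot$ and then empty their channels. In the causal past of a send other than $\#$, every history is a prefix of a positive one, so such a send satisfies $(*)$ for $B_0$. A message $\#$ is the last on its channel. Hence $(*)$ holds for $B_0+1$.

For the second claim, replace the send of $\#$ by a path of $n+1$ sends of an old name through non-final states. No word of $H_p$ then leads to $\bot$, and each process sends at most $2n+1$ messages. □

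Thus consistency is easy when no bound is prescribed. For CONS, only the choice between $B_0$ and $B_0+1$ remains.

*Example 1.* In $M_{ab}$, process 1 sends $a$, process 2 sends $b$, and then both receive. The sample $(\{M_{00},M_{11}\},\{M_{01}\})$ is not contradictory, and $B_0=1$. In any solution, the processes may begin by sending 0 and 1, respectively. With bound 1, neither can send again, so the only completion is $M_{01}$. Hence bound 2 is needed.

## 4 A Lower Bound

Throughout this section, $B\ge1$ is fixed.

### 4.1 Constraint Systems

**Definition 5 (Constraint system).** Let $Msg\supseteq\{0,1\}$ and $d\ge2$. A *constraint system* of arity $d$ consists of

- a finite set $V$ of variables with values in $Msg$,
- constraints $C_1,\dots,C_m$, each given as a table on at most $d$ variables,
- six distinct variables $r_{i,j}$ with $i\in\{1,2,3\}$ and $j\in\{0,1\}$, called *relays*,
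- sets $X_1,X_2,X_3\subseteq V$ that contain no relay, and
- an assignment $\alpha^*$ that satisfies all constraints.

For an assignment $\alpha$, let $x_i(\alpha)$ be its restriction to $X_i$. A relay is *active* if its value is not 0. Let $\beta_i(\alpha)=1$ if $r_{i,0}$ or $r_{i,1}$ is active, and $\beta_i(\alpha)=0$ otherwise. A triple of functions $f_i:Msg^{X_i}\to\{0,1\}$ *matches* $\alpha$ if $f_i(x_i(\alpha))=\beta_i(\alpha)$ for all $i$. It is *winning* if it matches no satisfying assignment.

**Lemma 1.** *The existence of a winning triple is NEXPTIME-hard for $Msg=\{0,1\}$ and $d=3$. It is NP-hard for nine variables and one constraint, with $Msg$ part of the input.*

*Proof:* The following problem, oracle-3-satisfiability, is NEXPTIME-complete [5]. Given a Boolean formula $\psi(z,x_1,x_2,x_3,\beta_1,\beta_2,\beta_3)$, where $z$ is a bit vector and the $x_i$ are bit vectors of equal length, is there a Boolean function $f$ such that $\psi(z,x_1,x_2,x_3,f(x_1),f(x_2),f(x_3))$ always holds?

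Let $X_i$ consist of the bits of $x_i$, and put $\beta_i=r_{i,0}\vee r_{i,1}$. Using one auxiliary variable per gate, express by ternary constraints the condition

$$\neg\psi\ \vee\ (x_1=x_2=x_3\text{ and }\beta_1,\beta_2,\beta_3\text{ are not all equal}).$$

The second disjunct supplies $\alpha^*$. A triple is winning iff $f_1=f_2=f_3$ and this function is as required for $\psi$.

For the second claim, take a 3-CNF formula and number its variables by $Msg$. Let each $X_i$ be a singleton. Use the same condition as a single constraint, with $\neg\psi$ replaced by the following: for some clause and all $i$, the $i$-th literal concerns variable $x_i$ and is false under the value $\beta_i$. □

### 4.2 From Assignments to Scenarios

Fix a constraint system of constant arity $d$. Add two new variables $g,g'$ with the constraints $g'=1$ and $g=1$, and let the latter be the last constraint $C_m$. Extend $\alpha^*$ accordingly. This does not change the winning triples.

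The processes are the variables, the constraints, six processes $a_i,b_i$ for $i=1,2,3$, and a process $s$. A *batch with value $v$* is a sequence of $B$ messages named $v,0,\dots,0$.

For each assignment $\alpha$ we define an MSC $M_\alpha$. Every channel carries one batch with value 0, with these exceptions:

- The batch from a variable $y$ has value $\alpha(y)$ if it goes to a constraint that mentions $y$, to $a_i$ with $y\in X_i$, or to $b_i$ with $y\in\{r_{i,0},r_{i,1}\}$.
- The batch from a constraint to $s$ has value 1 if $\alpha$ satisfies that constraint.
- The channel $(a_i,b_i)$ carries only $B-1$ messages, all named 0.
- If $\beta_i(\alpha)=1$, the channel $(b_i,a_i)$ carries a *second batch* with value 0.

Each history has four consecutive parts: *early sends*, *early receives*, *late sends*, and *late receives*. The table lists the two middle parts. All other sends are early, and all other receives are late.

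| process | early receives | late sends |
|---|---|---|
| constraint | from its variables | to $s$ |
| $s$ | from $a_1,a_2,a_3$ | to $b_1,b_2,b_3$ |
| $a_i$ | first batch from $b_i$ | to $r_{i,0},r_{i,1}$ |
| active relay $r_{i,j}$ | from $a_i$ | to $b_i$ |
| $b_i$ | from $r_{i,0},r_{i,1}$ | second batch, if any |

Within each part, the channels are served one after the other in a fixed order. The last batch read by $s$ is that of $C_m$. The history of $a_i$ ends with the batches from $X_i$, followed by the second batch, if any. Let $w_i$ be the history of $a_i$ before these batches. It does not depend on $\alpha$.

We can schedule all early sends, then the rows of the table from top to bottom, and then all late receives. So $M_\alpha$ is an MSC. It is $\forall B$-bounded, because the receipt of the first batch on $(b_i,a_i)$ precedes the second batch by way of an active relay.

The history $M_\alpha{\restriction}s$ is the same word $h$ for all satisfying $\alpha$, and it differs from $h$ for all other $\alpha$. Let $h'$ be $h$ without its last batch. Let $K_\alpha$ be the prefix of $M_\alpha$ in which each $a_i$ has performed $w_i$ and every other process has performed its first three parts. It contains all sends of $M_\alpha$.

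Our sample, which is computable in polynomial time, is

$$P=\{M_\alpha\mid \alpha\text{ is not satisfying and differs from }\alpha^*\text{ in at most }d+1\text{ variables}\},\qquad N=\{M_{\alpha^*}\}.$$

**Lemma 2.**

1. *$M_\alpha{\restriction}p\in P{\restriction}p$ for every $\alpha$ and every $p\notin\{s,a_1,a_2,a_3\}$.*
2. *In every design that accepts $P$, each $K_\alpha$ is a run, and $h'\in T_s$.*
3. *If the design also rejects $N$, then $h\notin F_s$.*

*Proof:* For (1), the history depends on at most $d$ variables, and not on both $g$ and $g'$. Starting from $\alpha^*$, copy $\alpha$ on these variables and set an irrelevant one of $g,g'$ to 0.

Next, changing $g$ to 0 in $\alpha^*$ gives a positive scenario. In it, each $a_i$ has the same history as in $M_{\alpha^*}$, and the history of $s$ begins with $h'$. With (1), this gives (2). It also shows that all histories of $M_{\alpha^*}$ other than $h$ are final, which gives (3). □

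The idea of the reduction is as follows. Process $s$ must not stop at $h$, but all channels have been filled, except for one slot on each $(a_i,b_i)$. If $a_i$ uses its slot after reading everything from $b_i$, then $b_i$ can reply, and the reply entitles $a_i$ to send to $s$. However, $a_i$ does not know whether a second batch is coming. It must decide from $x_i$ whether to wait for one, and this decision will be $f_i$.

### 4.3 From Winning Triples to Designs

**Proposition 2.** *If there is a winning triple, then some safe product MPA over $Msg$ is a $B$-solution.*

*Proof:* Let $(f_1,f_2,f_3)$ be winning. Let $T_p$ consist of the prefixes of the following words, where $\alpha$ and $x$ range over all possibilities.

- For a variable or a constraint $p$: the word $M_\alpha{\restriction}p$.
- For $s$: the word $M_\alpha{\restriction}s$, followed by the receipt of one message 0 from each $a_i$, in any order.
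- For $b_i$: the word $M_\alpha{\restriction}b_i$, followed by $?(b_i,a_i,\gamma)$ with $\gamma\in\{0,1\}$, and then by the *reply* $!(b_i,a_i,1)$ if $\gamma=\beta_i(\alpha)$.
- For $a_i$: let $u_x$ be $w_i$ followed by the receipt of the batches with values $x$ from $X_i$. Let $R$ be the receipt of the second batch, and let $Z=\,?(a_i,b_i,1)\,!(a_i,s,0)$. Take the word $u_x\,R\,!(a_i,b_i,1)\,Z$. If $f_i(x)=1$, also take $u_x\,!(a_i,b_i,0)\,Z$ and $u_x\,!(a_i,b_i,0)\,R$.

All histories are final except $h$. This design is finite, accepts $P$, and rejects $N$. It remains to show that every maximal run $E$ is $\forall B$-bounded and accepted.

Choose $\alpha$ such that $E{\restriction}y$ is a prefix of $M_\alpha{\restriction}y$ for each variable $y$. For any other process $p$, up to the end of $M_\alpha{\restriction}p$ (of $u_x$ for $a_i$), the allowed words branch only on the names received. Following the schedule of Section 4.2, we see by maximality that $E$ contains all of $M_\alpha$, except possibly the receipt of second batches.

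For each $i$, with $x=x_i(\alpha)$ and $\beta=\beta_i(\alpha)$, the run continues in one of four ways.

1. $\beta=0$ and $f_i(x)=0$. Nothing further happens.
2. $\beta=0$ and $f_i(x)=1$. Then $a_i$ sends 0, $b_i$ replies, and $a_i$ sends to $s$.
3. $\beta=1$ and $a_i$ performs $R$ first. Then $a_i$ sends 1, $b_i$ replies, and $a_i$ sends to $s$.
4. $\beta=1$, $f_i(x)=1$, and $a_i$ sends 0 first. Then $a_i$ performs $R$, and $b_i$ does not reply.

In each case all messages are received. The channel $(a_i,b_i)$ carries at most $B$ messages. A reply is preceded by the receipt of all earlier messages on $(b_i,a_i)$. The extra send to $s$ is preceded, by way of $b_i$, by the early receives of $s$. So $E$ satisfies $(*)$.

If $\alpha$ is not satisfying, then $E{\restriction}s\ne h$. If it is, then $f_i(x_i(\alpha))\ne\beta_i(\alpha)$ for some $i$. For this $i$, case 2 or 3 applies, so $E{\restriction}s$ is longer than $h$. Hence $E$ is accepted. □

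### 4.4 From Designs to Winning Triples

Consider any $B$-solution. Define $f_i(x)=1$ iff $T_{a_i}$ contains a word $w_i\,v\,\sigma$ of the following form. The word $v$ consists of receives from $X_i$ and reads, from each $y\in X_i$, a prefix of the batch with value $x(y)$. The action $\sigma$ sends some name to $b_i$. We call $v\sigma$ a *witness* for $x$.

**Proposition 3.** *The triple $(f_1,f_2,f_3)$ is winning.*

*Proof:* Suppose that it matches a satisfying assignment $\alpha$, and write $\beta_i=\beta_i(\alpha)$. Extend $K_\alpha$ to a run $K$ as follows. Process $s$ proceeds to $h'$, and each $a_i$ with $\beta_i=1$ performs a witness for $x_i(\alpha)$.

We claim that no run extending $K$ contains a further send. The claim finishes the proof: by safety, $K$ extends to an accepted MSC, in which $s$ can only have added the batch of $C_m$. So $h\in F_s$, contrary to Lemma 2.

Suppose that a run $E$ extends $K$ by some receives and one send $e$, on the channel $(p,q)$. If $(p,q)=(a_i,b_i)$ and $\beta_i=0$, then after $w_i$ only the batches from $X_i$ were available to $a_i$. So $E$ contains a witness for $x_i(\alpha)$, although $f_i(x_i(\alpha))=0$.

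Every other channel has at least $B$ sends in $K$. Let $e'$ be the receipt of the first of the last $B$ messages sent on $(p,q)$ in $K$. By $(*)$, it exists and precedes $e$. Thus a chain of messages leads from $e'$ to $p$, and all sends of this chain belong to $K$. In particular, $q$ has a send after $e'$ in $K$. This leaves six cases.

1. *$q$ is a constraint and $p$ is one of its variables.* The chain can only reach $s$, which reads the message after its last send.
2. *$q=s$ and $p=a_i$.* The chain can only reach $b_1,b_2,b_3$, which read from $s$ after their last sends.
3. *$q=b_i$ and $p$ is a relay.* The chain can only reach $a_i$, through the second batch, which is unread in $K$.
4. *$q=a_i$ and $e'$ comes after the late sends of $a_i$.* Then $p\ne b_i$. The chain can only reach $b_i$, through the last action of the witness, whose message is unread in $K$.
5. *$q=a_i$ and $e'$ is an early receive.* Then $p=b_i$, and $\beta_i=0$ by the choice of $e'$. The chain can only reach $r_{i,0}$ and $r_{i,1}$, which are inactive and have no late sends.
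6. *$q=r_{i,j}$ is active and $p=a_i$.*

In cases 1–5 the chain does not reach $p$, a contradiction.

In case 6, obtain $\alpha'$ from $\alpha$ by setting $r_{i,j}$ to 0 and $r_{i,1-j}$ to 1. Neither $x_i$ nor $\beta_i$ changes, so the same messages are sent to $a_i$ in $K_{\alpha'}$ as in $K$. By Lemma 2, $K_{\alpha'}$ is a run, whether or not $\alpha'$ is satisfying. It remains a run when we extend the history $w_i$ to $E{\restriction}a_i$. In this run, $B+1$ messages have been sent on $(a_i,r_{i,j})$, and the inactive relay has received none. This contradicts $(*)$. □

Lemma 1 and Propositions 2 and 3 give our main result. The second part of Lemma 1 leads to 11 variables, 3 constraints, and 7 further processes.

**Theorem 1.** *For every fixed $B\ge1$, both CONS and CONS$_{\mathrm{fix}}$ are NEXPTIME-hard, even if $|N|=1$ and $|Msg|=2$. Both are NP-hard for 21 processes, with $Msg$ part of the input.*

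The negative instances have no $B$-solution even with infinitely many states and names.

All these samples also have $B_0\le B$ and are not contradictory. Indeed, the design in Proposition 2 accepts $P$, rejects $N$, and has $\forall B$-bounded runs for any triple, winning or not. So Proposition 1 solves each of them with bound $B+1$.

### 4.5 The Size of Solutions

**Theorem 2.** *Fix $B\ge1$. For every $\ell\ge1$, there is a sample of size polynomial in $\ell$ with the following properties. Some safe product MPA over its $O(\ell)$ names is a $B$-solution. Every safe product MPA that is a $B$-solution, over any names, has a process with at least $2^\ell$ states.*

*Proof:* Let $\kappa$ be the least prime with $\kappa\ge\max(2\ell,2(B+1)^2)$, and let $Msg=\mathbb F_\kappa$. Let $\mathcal C\subseteq Msg^{2\ell}$ be the Reed–Solomon code of the polynomials of degree less than $\ell$, evaluated at $2\ell$ points. It has $\kappa^\ell$ words, and two codewords that agree in $\ell$ positions are equal.

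Take $|X_1|=2\ell$ and $X_2=X_3=\emptyset$. With polynomially many auxiliary variables and ternary constraints, evaluate the parity checks of $\mathcal C$ and require that $\beta_1=0$ iff $x_1\in\mathcal C$. The zero word supplies $\alpha^*$. A triple is winning iff $f_1$ is the indicator function of $\mathcal C$, so Proposition 2 provides a solution.

Now take any safe product MPA that is a $B$-solution. By Proposition 3, exactly the codewords have witnesses. For each codeword, fix a path of the automaton of $a_1$ that is labeled by $w_1$ and a witness. The witness reads the first message from every variable of $X_1$. Otherwise it would also serve a word that differs in one position.

Cut the path just after the $\ell$-th of these first messages. Record the state and the number of messages read from each variable. Suppose that two codewords have the same record. Joining the first part of one path to the second part of the other gives a witness for a word that agrees with each of them in $\ell$ positions. This word is a codeword, so all three are equal. The number of states is therefore at least $\kappa^\ell/(B+1)^{2\ell}\ge2^\ell$. □

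## 5 A Matching Upper Bound

Let $\mathcal S=(T_p,F_p)_p$ be an arbitrary $B$-solution. We construct a distributed program $\Pi$ that is also a $B$-solution and has few states.

The main observation is that a channel can be kept usable forever once one of its new messages has been acknowledged. Processes joined by such channels can leave the simulation of $\mathcal S$ to one of their members. That member needs to record only a bounded number of decisions.

### 5.1 Scripted and Free Processes

The messages of $\Pi$ are *plain messages*, with names in $Msg$, and *packets*, with new names. Each process starts out *scripted* and may become *free*. A scripted process $p$ with history $h$ has three kinds of steps.

- **(S1)** It may perform any action $\sigma$ with $h\sigma\in H_p\cap T_p$ and stay scripted.
- **(S2)** It may perform any receive $\sigma$ with $h\sigma\notin H_p$, in particular that of a packet. It becomes free with *initial history* $h$ and treats the message as a free process does.
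- **(S3)** Suppose that some send $\sigma$ on a channel $c$ has $h\sigma\in T_p\setminus H_p$, and fix one such $\sigma$ for each $h$ and $c$. The process may become free with initial history $h\sigma$ and send a packet on $c$.

A free process can always receive, and it sends only packets. Hence every event preceded by an action of a free process is again an action of a free process. Here (S2) and (S3) count as such actions.

A process is final if it is free, or if it is scripted with a history in $F_p$. The history of a free process is not in $H_p$. So $\Pi$ agrees with $\mathcal S$ on $P\cup N$.

An execution, finite or infinite, is *fair* if no process remains able to act on some channel from some point on without ever doing so. In particular, nothing is enabled at the end of a finite fair execution. Every finite execution extends to a fair one.

### 5.2 Keeping Channels Usable

The first packet on a channel $c=(p,q)$ carries the *probe* of $c$, with the list $(p)$. A process other than $p$ that receives this probe for the first time appends itself to the list. It attaches the result to all its later packets.

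When $p$ first receives the probe, the list describes a simple directed cycle through $c$. Process $p$ then creates a *token*, which will travel around this cycle. The packets that brought the probe around the cycle count as the token's initial lap. By FIFO order, each of them was the first packet on its channel to carry this probe.

A token held by a process *waits at* the next channel of its cycle. A channel becomes *open*, and stays so, when a token first waits at it. The *age* of a waiting token is the number of packets sent on that channel after the one that carried the token on its previous lap. The sender keeps these ages in counters that stop at $B$.

Before a channel is open, at most $B$ packets are sent on it, by (S3) and by rule (D) below. Afterwards, only the following rule applies.

- **(T)** If a token of age less than $B$ waits at $c$, the sender may send a packet on $c$. The packet takes along all tokens waiting at $c$.

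Such a send satisfies $(*)$, since the token has gone around its cycle after its previous packet on $c$ was received. Both ends of an open channel are free.

**Lemma 3.** *In a fair execution, every open channel carries infinitely many packets. Hence every token circulates forever.*

*Proof:* Call a channel *dead* if it becomes open but carries only finitely many packets. Let $c$ be dead. The first token to wait at $c$ has age less than $B$, so (T) is applied to $c$ at least once. Let $\mathit{last}(c)$ be the number of the last packet on $c$. Fix a token $\tau_c$ that enabled this packet, and let $\mathit{prev}(c)$ be the number of the packet on $c$ in its previous lap. Then

$$\mathit{prev}(c)\ge \mathit{last}(c)-B.$$

Suppose that dead channels exist. Choose the one, $c$, whose packet $\mathit{prev}(c)$ is sent latest in the execution.

After packet $\mathit{last}(c)$, the token $\tau_c$ never crosses $c$ again. Within one lap it therefore waits forever at some channel $c'$, which must be dead. By fairness, its age there is at least $B$. In particular $c'\ne c$, since its age at $c$ would be 0.

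Let $j$ be the number of the packet that last carried $\tau_c$ across $c'$. This packet was sent between the packets $\mathit{prev}(c)$ and $\mathit{last}(c)$ of $c$. Moreover, $j\le \mathit{last}(c')-B\le \mathit{prev}(c')$. So packet $\mathit{prev}(c')$ of $c'$ was sent after packet $\mathit{prev}(c)$ of $c$, contrary to the choice of $c$. □

### 5.3 Simulating the Given Solution

Each free process keeps an append-only *log*. Its *knowledge* consists of its own log and a prefix of each other log. Every packet carries the sender's knowledge, which the receiver merges with its own before writing anything. So whoever knows an entry also knows all that its author knew at the time.

A log begins with the entry $\mathsf{start}(u)$, where $u$ is the initial history. The process then writes

- $\mathsf{got}(c,a)$ when it receives a plain message $a$ on $c$,
- $\mathsf{got}(c)$ when it receives the first packet on $c$,
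- $\mathsf{open}(c)$ when its outgoing channel $c$ becomes open,

as well as the entries $\mathsf{move}$ and $\mathsf{burst}$ described next.

Every process has a *virtual history*. For a scripted process, this is its actual history. For a free process, it is the initial history followed by that process's actions in bursts. A virtual message is *plain* if it was sent by (S1), and *new* otherwise. On each channel the plain virtual messages come first, and they are exactly the actual plain messages.

**Hosts.** Order the processes linearly. A free process initially *hosts* itself. Suppose that $p$ hosts $r$, and that the open channels known to $p$ connect it, ignoring directions, to some $q<p$. Then $p$ writes $\mathsf{move}(r,q)$ and stops hosting $r$. Process $q$ hosts $r$ once it knows this entry. Only the current host extends the virtual history of $r$, so the host knows that history completely.

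**Bursts.** A *burst* of $p$ is a sequence $\rho$ of actions of processes hosted by $p$ with three properties.

- **(B1)** It extends the virtual history of each such process $r$ within $T_r$.
- **(B2)** Each receive in $\rho$ takes the next virtual message of its channel $c$. If that message is plain, $p$ knows a $\mathsf{start}$ or $\mathsf{got}$ entry that records its actual receipt. If it is new, $p$ knows $\mathsf{got}(c)$, and the send is recorded in an entry known to $p$ or occurs earlier in $\rho$.
- **(B3)** Its last action is *critical*, that is, it sends one of the first $B+1$ new messages of a channel.

These conditions depend only on $p$ and its knowledge. For each such pair that admits a burst, fix one. To perform it, $p$ writes $\mathsf{burst}(\lambda)$, where $\lambda$ lists the lengths of the logs it knows. Anyone who knows this entry can recover $\rho$, however long $\rho$ is.

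After each action, a free process writes $\mathsf{move}$ and $\mathsf{burst}$ entries, in a fixed order, for as long as it can. This terminates: there are at most $(B+1)k^2$ bursts in total, and hosts only decrease.

It remains to say when packets are sent on a channel that is not open.

- **(D)** Suppose that $c=(p,q)$ is not open, that $p$ has sent $j<B$ packets on $c$, and that $p$ knows of more than $j$ new virtual messages on $c$. Then $p$ may send a packet on $c$.

### 5.4 Correctness and Size

**Lemma 4.** *The virtual histories always form a run of $\mathcal S$, and all executions of $\Pi$ satisfy $(*)$.*

*Proof:* The first claim follows from (S1)–(S3), (B1), and (B2).

The *origin* of a virtual event is the actual event at which, or directly after which, it is created. If one virtual event precedes another, then the origin of the first precedes or equals that of the second. For events of one process, this follows from the way hosts change. For messages, it follows from (S1) and (B2). Likewise, the actual receipt of a plain message precedes or equals the origin of its virtual receipt.

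Rule (T) has already been treated. Consider a send by (S1), (S3), or (D), and let it be number $j+B$ on its channel. The virtual send with the same number exists, and its origin precedes or equals our send. At most $B$ of the messages so far are packets, so message $j$ is plain. Since $\mathcal S$ satisfies $(*)$, the virtual receipt of message $j$ precedes the virtual send. Hence its actual receipt precedes the actual send. □

**Lemma 5.** *From every reachable configuration, $\Pi$ can reach a final one.*

*Proof:* Extend the given execution to a fair one. It has only finitely many scripted steps, log entries, and applications of (D). Choose a moment in the extension after which none of these occurs and no knowledge changes. Let $W$ be the virtual run at this moment. A *group* is a connected component of the free processes under the open channels. We note three facts.

(a) *All members of a group have the same knowledge, and the least member hosts them all.* By Lemma 3, each open channel lies on a directed cycle of channels that carry infinitely many packets. This equalizes knowledge. A host stays within the group, and any host other than the least member would write a further $\mathsf{move}$.

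(b) *If $W$ has more than $B$ new messages on $c=(p,q)$, then $c$ is open.* By $(*)$, the virtual receipt of the first new message precedes the send of the $(B+1)$-th. The author of that receipt knew $\mathsf{got}(c)$. So did the author of that send, and by (a) so does $p$. This entry spreads from $q$ together with the probe of $c$. Hence $p$ has received the probe.

(c) *If $W$ has new messages on $c=(p,q)$, then a packet has been sent on $c$. If $q$ is free, it knows $\mathsf{got}(c)$ and the sends of all these messages.* For open $c$, this follows from (a). Otherwise, by (b), there are $j\le B$ such messages. By (a) and fairness, $p$ has sent $j$ packets, the last of them while knowing all $j$ sends.

Since $\mathcal S$ is safe, $W$ is a prefix of an MSC $M$ accepted by $\mathcal S$. Call the events of $M$ outside $W$ *additional*, and regard additional sends of free processes as new. We claim that no scripted process has an additional event.

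Otherwise, let $e$ be minimal among the additional events that belong to a scripted process or are critical. Every additional send that precedes $e$ is then a non-critical send of a free process. The first $B+1$ new sends on its channel precede it, so they lie in $W$ by minimality. By (b), its channel is open. There are two cases.

*The event $e$ belongs to a scripted process $p$.* It is the first additional event of $p$. If it is a send, (S1) or (S3) is enabled. If it is a receive, the matching send lies in $W$, because no open channel leads to $p$. If this message is plain, it is at the head of the actual channel. If it is new, a packet is there by (c). So (S1) or (S2) is enabled. Each possibility contradicts fairness.

*The event $e$ is a critical send of a free process.* The additional events that precede $e$ are connected to it through open channels, so they lie in its group. Any schedule of them, followed by $e$, satisfies (B1) and (B3) for the host of the group. It satisfies (B2) by (a) and (c), and because free processes have received all plain messages sent to them. So the host would have written another burst, a contradiction.

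The claim shows that every scripted process $p$ has a history in $F_p$ and has received all virtual messages sent to it. None of these is new, so no packet has been sent to $p$, and its incoming channels are empty. Now stop the execution at the chosen moment and let the free processes empty their channels. The resulting configuration is final. □

**Proposition 4.** *There is a polynomial $\pi$ such that every sample with a $B$-solution has one that is a safe product MPA with at most $n^{\pi(k,B)}$ states and names.*

*Proof:* If message $j$ of a channel is received by a free process, then by $(*)$ message $j+B$, if it exists, is sent by a free process. So each channel causes at most $B+1$ entries $\mathsf{got}$. Each process writes at most $k$ entries $\mathsf{open}$ and $k$ entries $\mathsf{move}$. Hence the logs have $O(Bk^2)$ entries in total.

A $\mathsf{start}$ entry is determined by a word of $H_p$ and possibly a channel. A $\mathsf{burst}$ entry consists of $k$ log lengths. There are at most $k^2$ probes and tokens, each with a list of at most $k$ processes, and $O(k^3)$ counters bounded by $B$. So a local state or a packet takes $\mathrm{poly}(k,B)\cdot\log n$ bits.

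The states, names, and steps that occur in executions of $\Pi$ form a product MPA. It is a safe $B$-solution by Section 5.1 and Lemmas 4 and 5. □

**Theorem 3.** *CONS is NEXPTIME-complete, both for every fixed $B\ge1$ and with $B$ as part of the input. For fixed $B$ and a fixed number of processes it is in NP, and it is NP-complete for 21 processes.*

*Proof:* Hardness is Theorem 1. If $B>n$, Proposition 1 decides the instance. Otherwise, guess a product MPA of the size given by Proposition 4. It has $n^{\mathrm{poly}(k,B)}$ configurations with at most $B$ messages per channel. Check by graph search that no reachable configuration exceeds this bound and that each can reach a final one. Then check the scenarios of the sample. □

## 6 Consequences for Learning

In [6], an *Assistant* answers some membership queries on behalf of the user. Ideally, it would answer every query whose answer is forced by the earlier ones and by the class being learned. For safe product MPA with a prescribed bound, it cannot do so in polynomial time. Nor can every inconsistent sample be explained by short, easily checked evidence.

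**Corollary 1.** *Fix $B\ge1$ and $Msg=\{0,1\}$, and let the processes be part of the input.*

1. *It is coNEXPTIME-hard to decide whether an MSC is accepted by all $\forall B$-bounded safe product MPA that accept a finite set $P$, even if such MPA are known to exist.*
2. *For both CONS and CONS$_{\mathrm{fix}}$, neither the problem nor its complement is in NP.*

*Proof:* For (1), take $P$ and $M_{\alpha^*}$ from Section 4. An MPA for $P$ alone is obtained from the design of Proposition 2, for any triple, by making $h$ final.

For (2), membership of the problem in NP would give NEXPTIME = NP. Membership of its complement would give coNEXPTIME ⊆ NP ⊆ EXPTIME, and hence NEXPTIME = coNEXPTIME ⊆ NP. Both contradict the nondeterministic time hierarchy theorem [15]. □

## 7 Conclusion and Future Work

Fitting a safe product MPA to finitely many scenarios is easy without a channel bound and NEXPTIME-hard with one. When additional message names are allowed, the lower bound is tight, and the whole difficulty lies in one buffer slot per channel.

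Our upper bound needs those additional names to transport logs and tokens. We have no upper bound for CONS$_{\mathrm{fix}}$, and its decidability is left open. We also leave open the exact complexity when both $Proc$ and $Msg$ are fixed, and the corresponding questions for existential bounds.
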